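\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\title{A Sharp Reconstruction Error Bound for\\ Dynamic Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic orthogonal matching pursuit (DOMP) reconstructs $k$-sparse data by selecting, in each iteration, up to $k$ gradient entries whose magnitudes are at least $\gamma$ times the largest one. The error bound of Zhao and Luo for this algorithm requires a restricted isometry constant $\delta<1/(\gamma\sqrt k)$, begins to decay only after $k$ iterations, and has a noise coefficient that grows with $k$. In this paper, we prove a bound for $\gamma\in(0,1)$ which holds for every $\delta<1$, decays geometrically after a delay of $O(1+\delta^2k)$ iterations, and has a noise coefficient independent of $k$. We also construct matching instances. For fixed $\gamma$ and $\delta$ bounded away from one, the worst-case number of iterations needed for relative error $\varepsilon\le1/2$ is therefore of exact order $\min\{k,\delta^2k+\log(k/\varepsilon)\}$. The leading constant is identified as well: when $k\to\infty$ and then $\delta\to0$, this number is asymptotic to $(1-\varepsilon^2)\gamma^2\delta^2k/(1-\gamma)^2$.
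\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} tasks in signal processing and statistics ask for a vector $x\in\mathbb R^n$ with few significant entries to be reconstructed from linear measurements $y=Ax+\nu$, where $A$ is an $m\times n$ matrix and $\nu$ is a vector of errors \cite{FR13}. A standard model for this task is
\begin{equation}\label{L0}
\min_{z\in\mathbb R^n}\{\|y-Az\|_2^2:\ \|z\|_0\le k\},
\end{equation}
where $\|z\|_0$ counts the nonzero entries of $z$. Greedy methods for (\ref{L0}) alternate between selecting indices and solving a least-squares problem. Their cost is governed by the number of iterations. We determine the worst-case order of this number for the dynamic orthogonal matching pursuit (DOMP) of Zhao and Luo \cite{ZL}.

\subsection{Notation}

We follow \cite{ZL}. The set $L_k(z)$ consists of the indices of the $k$ largest magnitudes of $z$, with ties resolved in favor of smaller indices. For $U\subseteq\{1,\dots,n\}$, the complement is $\overline U$, and $z_U$ is the vector that agrees with $z$ on $U$ and vanishes elsewhere. We write ${\rm supp}(z)$ for the support of $z$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is the $\ell_2$-norm, and logarithms are natural.

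\subsection{OMP and threshold selection}

Orthogonal matching pursuit (OMP) \cite{PRK93} selects the largest entry in magnitude of $A^T(y-Az)$ at the current iterate $z$. It needs at least $k$ iterations to find $k$ indices. To save iterations, Blumensath and Davies \cite{BD09} proposed the stagewise weak rule, which selects every entry whose magnitude is at least $\gamma$ times the largest. DOMP uses this rule with at most $k$ selections per iteration. The number of selections now depends on the data, and it may be just one, so a saving is not automatic.

\subsection{Existing results}

The results below are stated in terms of the restricted isometry property (RIP).

\begin{Def}\cite{CT05}
The restricted isometry constant (RIC) $\delta_q$ of $A$ is the least $\delta\ge0$ such that
$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ whenever $\|z\|_0\le q$.
\end{Def}

For recovery by OMP in $k$ iterations, the sharp condition is $\delta_{k+1}<1/\sqrt{k+1}$ \cite{M15}. Zhang \cite{Z11} showed that an RIC bound independent of $k$ suffices for stable recovery in $30k$ iterations. The factor $30$ was reduced for smaller RICs in \cite{WS}, and was brought close to one in \cite{LT} under assumptions on the magnitudes of the entries. Foucart \cite{F13} and Cohen, Dahmen and DeVore \cite{CDD} obtained $O(k)$ bounds for weak OMP. For the variant that selects a fixed number $L$ of indices, Xu \cite{X} and Wang et al.\ \cite{WKLS} proved recovery in $\max\{k,8k/L\}$ iterations. Xu also obtained $O(k/L)$ iterations when $L\le\sqrt k$ and the nonzero entries have comparable magnitudes. For the stagewise weak rule, Hern\'andez and Vera \cite{HV} proved recovery in at most $k$ iterations if $\sqrt k\,\delta_{k+1}<\gamma(1-\delta_k)$, with a residual contraction factor of the form $1-O(1/k)$.

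The main theorem of \cite{ZL} reads as follows. Let $S=L_k(x)$ and $\nu'=Ax_{\overline S}+\nu$, let $c>2$ be an integer, and suppose that
\begin{equation}\label{oldRIP}
\delta_{ck}<\Big(1+\big(1+\sqrt{1+k\gamma^2}\big)^2\Big)^{-1/2}.
\end{equation}
Then, as long as at most $(c-2)k$ indices have been selected, the iterates of DOMP satisfy
\begin{equation}\label{oldbound}
\|x^{(p+1)}-x_S\|\le\varrho^k\beta^{p-k}\|x_S\|+\tau_0\|\nu'\|,
\end{equation}
where $\beta<1$ and $\varrho=\sqrt{(1+\delta_{ck})/(1-\delta_{ck})}$. Condition (\ref{oldRIP}) forces $\delta_{ck}<1/(\gamma\sqrt k)$, and the coefficient $\tau_0$ produced by the proof is at least $2k$. Moreover, (\ref{oldbound}) shows no reduction of the error for $p\le k$, although the experiments in \cite{ZL} finish much earlier. We know of no previous bound under a $k$-independent RIC showing that threshold selection saves iterations on all sparse data.

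\subsection{Contribution of the paper}

For every $\gamma\in(0,1)$ and $\delta_{ck}\le\delta<1$, we replace (\ref{oldbound}) by
$$\|x^{(p)}-x_S\|\le C\sqrt k\,\rho^{\,p-D}\|x_S\|+\tau\|\nu'\|,\qquad D=O(1+\delta^2k),$$
where $C$, $\tau$ and $\rho<1$ do not depend on $k$ (Theorem \ref{main}). Like (\ref{oldbound}), this holds while the selected set stays within the range of the RIP. We show that it stays there until the noise level is reached, provided that $c$ exceeds a constant depending only on $\gamma$ and $\delta$ (Theorem \ref{finite}).

These bounds are sharp (Theorem \ref{sharp}). The worst-case number of iterations for relative error $\varepsilon$ has order
$$\min\{k,\ \delta^2k+\log(k/\varepsilon)\}.$$
Thus $O(\log(k/\varepsilon))$ iterations suffice when $\delta=O(1/\sqrt k)$, which is the regime of (\ref{oldRIP}). For a fixed $\delta>0$, a number of iterations proportional to $k$ may be needed merely to halve the error. This separates DOMP from CoSaMP \cite{NT09} and subspace pursuit \cite{DM09}, whose errors contract at a $k$-independent rate when the RIC is small.

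Section \ref{sect2} recalls the algorithm. Section \ref{sect3} proves a weighted energy inequality, which is our main tool. The error bound and finite convergence are established in Section \ref{sect4}, and the matching instances are given in Section \ref{sect5}.

\section{Dynamic orthogonal matching pursuit}\label{sect2}

\noindent\textbf{DOMP Algorithm} \cite{ZL}. The parameters are $1\le k\le n$ and $\gamma\in(0,1]$.
\begin{itemize}
\item[S1] Start from $x^{(0)}=0$ and $S^{(0)}=\emptyset$.
\item[S2] In iteration $p=0,1,\dots$, compute $r^{(p)}=A^T(y-Ax^{(p)})$ and
\begin{align*}
\Theta^{(p)}&=\{i\in L_k(r^{(p)}):\ |r^{(p)}_i|\ge\gamma\|r^{(p)}\|_\infty\},\qquad S^{(p+1)}=S^{(p)}\cup\Theta^{(p)},\\
x^{(p+1)}&=\arg\min\{\|y-Az\|:\ {\rm supp}(z)\subseteq S^{(p+1)}\}.
\end{align*}
\end{itemize}
If $r^{(p)}=0$, the algorithm stops, and we set $x^{(q)}=x^{(p)}$ and $S^{(q)}=S^{(p)}$ for all $q>p$.

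Throughout the analysis, $c\ge2$ is an integer and $\delta_{ck}\le\delta<1$. We put
$$\kappa=\frac{1+\delta}{1-\delta},\qquad \theta=\sqrt{1+\delta}-\sqrt{1-\delta}.$$
Then $\theta\le\sqrt2\,\delta$, $\theta=\delta+O(\delta^3)$ and $\theta(1+\sqrt\kappa)=2\delta/\sqrt{1-\delta}$. We call $p$ \emph{admissible} if
$$|S^{(p)}|<(c-1)k.$$
In that case all smaller $p$ are admissible, and the RIP applies to $S\cup S^{(p)}$ together with any one further index.

Recall that $S=L_k(x)$ and $y=Ax_S+\nu'$. We abbreviate
\begin{gather*}
\sigma=\|\nu'\|,\qquad e^{(p)}=x_S-x^{(p)},\qquad R_p=S\setminus S^{(p)},\\
h_p=\|y-Ax^{(p)}\|,\qquad M_p=\|r^{(p)}\|_\infty,\qquad d_p=\|A(x^{(p+1)}-x^{(p)})\|.
\end{gather*}
The residual $y-Ax^{(p)}$ is orthogonal to the columns indexed by $S^{(p)}$. Hence
\begin{equation}\label{OPT}
(r^{(p)})_{S^{(p)}}=0,\qquad d_p^2=h_p^2-h_{p+1}^2.
\end{equation}
In particular, $h_p$ is nonincreasing. If $r^{(p)}\ne0$, then $\Theta^{(p)}\cap S^{(p)}=\emptyset$. If $r^{(p)}=0$, then $x^{(p)}$ minimizes $\|y-Az\|$ over $\mathbb R^n$, so $h_p\le\sigma$. For admissible $p$, the RIP gives
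\begin{equation}\label{he}
\sqrt{1-\delta}\,\|e^{(p)}\|-\sigma\le h_p\le\sqrt{1+\delta}\,\|e^{(p)}\|+\sigma.
\end{equation}

\section{Weighted residual energy}\label{sect3}

We begin with three consequences of the RIP. The first two are standard \cite{FR13}. The third is an inequality of Kantorovich type, whose short proof we include.

\begin{Lem}\label{basic}
Let $|U|\le ck$, ${\rm supp}(z)\subseteq U$ and $u\in\mathbb R^m$. Then
\begin{itemize}
\item[(i)] $\|[(I-A^TA)z]_U\|\le\delta\|z\|$;
\item[(ii)] $\|(A^Tu)_U\|\le\sqrt{1+\delta}\,\|u\|$;
\item[(iii)] $\|(A^TAz)_W\|\le\theta\|Az\|$ for every $W\subseteq U\setminus{\rm supp}(z)$.
\end{itemize}
\end{Lem}

\emph{Proof of (iii).} Let $\|z\|=1$ and $t=\|Az\|^2=z^TA^TAz$. Squaring (i) gives $\|(A^TAz)_U\|^2\le2t-(1-\delta^2)$. The part of $A^TAz$ on ${\rm supp}(z)$ has norm at least $t$. Therefore
$$\|(A^TAz)_W\|^2\le2t-(1-\delta^2)-t^2\le\big(2-2\sqrt{1-\delta^2}\big)t=\theta^2t.$$
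\hfill$\Box$

Suppose for a moment that $A=I$ and $\sigma=0$. If $M_p\le\lambda_p$, then $d_p^2/\lambda_p^2\le|\Theta^{(p)}|$, and so $\sum_pd_p^2/\lambda_p^2\le k$. The next lemma extends this inequality to all $\delta<1$, however many incorrect indices are selected within the admissible range. It also allows the gradient to exceed the levels $\lambda_p$ by a controlled amount. For $\xi>0$ and $\rho\in(0,1]$, define
\begin{align}
\Delta(\rho)&=\delta+2(1+\delta)\xi+2(1+\xi)\delta\sqrt{\kappa(\rho^{-2}-1)},\label{Delta}\\
\Gamma(\rho)&=\frac{(1+\xi)\sqrt{1+\delta}}{1-\sqrt{\Delta(\rho)}}\qquad\text{when }\Delta(\rho)<1.\label{Gamma}
\end{align}
For every $\delta<1$, we have $\Delta(\rho)<1$ if $\xi$ is small and $\rho$ is close to one. Both quantities increase with $\delta$.

\begin{Lem}\label{energy}
Let $\Delta(\rho)<1$, and let $P$ be admissible with $h_P>(1+1/\xi)\sigma$. Given levels $\lambda_0\ge\dots\ge\lambda_P>0$, put
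$$w_0=\lambda_0^{-2},\qquad w_p=\lambda_p^{-2}-\lambda_{p-1}^{-2}\ \ (p\ge1),\qquad
b_p=\Big(\sum_{i\in R_p}(|r^{(p)}_i|-\lambda_p)_+^2\Big)^{1/2},$$
and write $\|a\|_w=(\sum_{p=0}^Pw_pa_p^2)^{1/2}$ for a real sequence $a$. If
\begin{equation}\label{bcond}
\|b\|_w\le\frac{2\delta\sqrt{\rho^{-2}-1}}{\sqrt{1-\delta}}\,\|h\|_w+\frac{\sqrt{1+\delta}\,\sigma}{\lambda_P},
\end{equation}
then $\|h\|_w^2\le\Gamma(\rho)^2k$. Moreover, for any levels,
\begin{equation}\label{abel}
\|h\|_w^2=\frac{h_P^2}{\lambda_P^2}+\sum_{p=0}^{P-1}\frac{d_p^2}{\lambda_p^2}.
\end{equation}
\end{Lem}

\emph{Proof.} Identity (\ref{abel}) follows from $h_p^2=h_P^2+\sum_{q=p}^{P-1}d_q^2$ and $\sum_{p\le q}w_p=\lambda_q^{-2}$.

For $p\le P$ we have $h_p>(1+1/\xi)\sigma$, so (\ref{he}) yields
\begin{equation}\label{above}
\sigma<\xi\sqrt{1+\delta}\,\|e^{(p)}\|,\qquad h_p\le(1+\xi)\sqrt{1+\delta}\,\|e^{(p)}\|.
\end{equation}
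With $E=(\sum_pw_p\|e^{(p)}\|^2)^{1/2}$, it follows that
\begin{equation}\label{aboveW}
\sigma/\lambda_P\le\xi\sqrt{1+\delta}\,E,\qquad \|h\|_w\le(1+\xi)\sqrt{1+\delta}\,E.
\end{equation}
Write $\Delta=\Delta(\rho)$. It suffices to prove that $E\le\sqrt k+\sqrt\Delta\,E$.

Define $g^{(p)}\in\mathbb R^n$, supported on $S^{(p)}\cup R_p$, by
$$g^{(p)}_i=|e^{(p)}_i|\quad(i\in S^{(p)}),\qquad g^{(p)}_i=(|x_i|-\lambda_p)_+\quad(i\in R_p).$$
On $S^{(p)}$ we have $g^{(p)}_i=|e^{(p)}_i-r^{(p)}_i|$ by (\ref{OPT}). On $R_p$ we have $e^{(p)}_i=x_i$, and hence $g^{(p)}_i\le|e^{(p)}_i-r^{(p)}_i|+(|r^{(p)}_i|-\lambda_p)_+$. Since $e^{(p)}-r^{(p)}=(I-A^TA)e^{(p)}-A^T\nu'$, Lemma \ref{basic} gives
$$\|g^{(p)}\|\le\delta\|e^{(p)}\|+\sqrt{1+\delta}\,\sigma+b_p.$$
By the triangle inequality for $\|\cdot\|_w$, together with (\ref{bcond}) and (\ref{aboveW}), we obtain $(\sum_pw_p\|g^{(p)}\|^2)^{1/2}\le\Delta E$. The Cauchy--Schwarz inequality then shows that
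\begin{equation}\label{upper}
\sum_{p=0}^Pw_p\sum_i|e^{(p)}_i|\,g^{(p)}_i\le\Delta E^2.
\end{equation}

We now bound the left-hand side from below. For $i\in S$, let $p(i)$ be the largest $p\le P$ with $i\in R_p$. It exists because $R_0=S$. Put
$$u_i=|x_i|/\lambda_{p(i)},\qquad V^2=\sum_{p=0}^Pw_p\|(e^{(p)})_{S^{(p)}}\|^2,$$
so that $E^2=V^2+\sum_{i\in S}u_i^2$. The terms of (\ref{upper}) with $i\in S^{(p)}$ add up to $V^2$. For a fixed $i\in S$, the terms with $i\in R_p$ form an upper Riemann sum of a nondecreasing function:
$$\sum_{p=0}^{p(i)}w_p|x_i|(|x_i|-\lambda_p)_+\ \ge\ \int_0^{\lambda_{p(i)}^{-2}}|x_i|\big(|x_i|-t^{-1/2}\big)_+\,dt=(u_i-1)_+^2.$$
Thus $V^2+\sum_{i\in S}(u_i-1)_+^2\le\Delta E^2$. Since $u_i\le1+(u_i-1)_+$ and $|S|=k$,
$$E\le\sqrt k+\Big(V^2+\sum_{i\in S}(u_i-1)_+^2\Big)^{1/2}\le\sqrt k+\sqrt\Delta\,E.$$
\hfill$\Box$

\section{Reconstruction error bounds}\label{sect4}

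\subsection{Main result for DOMP}

We first state the error bound and compare it with (\ref{oldbound}). The proof is given in the next subsection.

\begin{Thm}\label{main}
Let $y=Ax+\nu$ with $x\in\mathbb R^n$ arbitrary, let $\gamma\in(0,1)$, and suppose that
$$\delta_{ck}\le\delta<1$$
for an integer $c\ge2$. Choose $\xi>0$ and $\rho\in(\gamma,1)$ with $\Delta(\rho)<1$, which is always possible, and let $\Gamma=\Gamma(\rho)$. Then, for every $p$ with $|S^{(p)}|<(c-1)k$, the iterate of DOMP satisfies
\begin{equation}\label{newbound}
\|x^{(p)}-x_S\|\le C\sqrt k\,\rho^{\,p-D}\|x_S\|+\tau\|\nu'\|,
\end{equation}
where $S=L_k(x)$, $\nu'=Ax_{\overline S}+\nu$, and
$$D=\left(\frac{\Gamma\gamma\,\big(\theta\sqrt k+\sqrt{1+\delta}\big)}{\rho(\rho-\gamma)}\right)^2,\qquad
C=\frac{(1+\xi)(1+\delta)\Gamma}{\sqrt{1-\delta}},\qquad \tau=\frac{2+1/\xi}{\sqrt{1-\delta}}.$$
\end{Thm}

\begin{Rem}
Condition (\ref{oldRIP}) implies $\delta_{ck}<1/\sqrt5$ and $\gamma\delta_{ck}\sqrt k<1$. Under this condition, take $\delta=\delta_{ck}$, $\xi=1/50$ and $\rho=\max\{0.98,(1+\gamma)/2\}$. Then $\Delta(\rho)<0.81$, $\tau\le70$, and $D$ is at most an absolute constant times $(1-\gamma)^{-2}$. So, under the hypothesis of \cite{ZL}, both the delay $k$ and the coefficient $\tau_0\ge2k$ are replaced by quantities independent of $k$. The factor $\sqrt k$ in (\ref{newbound}) costs $O(\log k)$ iterations, and Proposition \ref{lowlog} shows that this cost is unavoidable.
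\end{Rem}

For $\delta\le1/10$, the choice $\xi=1/50$, $\rho=0.9$ gives $\Gamma\le2.154$ and the following explicit bound.

\begin{Cor}\label{numeric}
If $\gamma\le1/2$ and $\delta_{ck}\le\delta\le1/10$, then for every admissible $p$,
$$\|x^{(p)}-x_S\|\le2.6\sqrt k\,(0.9)^{\,p-(3\delta\sqrt k+3.2)^2}\|x_S\|+55\|\nu'\|.$$
\end{Cor}

\subsection{Proof of the main result}

An iteration removes the large entries of the gradient. Hence $M_{p+1}$ can exceed $\gamma M_p$ only by an amount proportional to the step $d_p$. The following lemma makes this precise. Lemma \ref{energy} will then limit how often a large step can occur.

\begin{Lem}\label{step}
If $r^{(p)}\ne0$ and $p+1$ is admissible, then
\begin{align}
\|(r^{(p)})_{\Theta^{(p)}}\|&\le\sqrt{1+\delta}\,d_p,\label{s1}\\
M_{p+1}&\le\gamma M_p+\vartheta d_p,\qquad\text{where }\vartheta=\theta+\sqrt{(1+\delta)/k},\label{s2}\\
\Big(\sum_{i\in R_{p+1}}\big(|r_i^{(p+1)}|-\gamma M_p\big)_+^2\Big)^{1/2}&\le\frac{2\delta\,d_p}{\sqrt{1-\delta}}+\sqrt{1+\delta}\,\sigma.\label{s3}
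\end{align}
\end{Lem}

\emph{Proof.} Write $r=r^{(p)}$, $r^+=r^{(p+1)}$ and $\Theta=\Theta^{(p)}$. We have $r-r^+=A^TA(x^{(p+1)}-x^{(p)})$, and $r^+$ vanishes on $S^{(p+1)}\supseteq\Theta$. So (\ref{s1}) follows from Lemma \ref{basic}(ii). By Lemma \ref{basic}(iii),
\begin{equation}\label{pert}
|r_i^+-r_i|\le\theta d_p\quad(i\notin S^{(p+1)}),\qquad \|(r^+-r)_{R_{p+1}}\|\le\theta d_p.
\end{equation}

\emph{Case 1:} $|\Theta|<k$. Some index of $L_k(r)$ fails the threshold test. Therefore $|r_i|<\gamma M_p$ for every $i\notin\Theta$. Both (\ref{s2}) and (\ref{s3}) follow from (\ref{pert}).

\emph{Case 2:} $|\Theta|=k$, that is, $\Theta=L_k(r)$. For $i\notin\Theta$ we have $|r_i|\le\|r_\Theta\|/\sqrt k$. Together with (\ref{s1}) and (\ref{pert}), this proves (\ref{s2}).

For (\ref{s3}), put $W=\Theta\setminus S$ and $U=S\cup S^{(p)}$. These sets are disjoint and contained in $S\cup S^{(p+1)}$. Since $|W|=|S\setminus\Theta|\ge|R_{p+1}|$ and $R_{p+1}$ is disjoint from $L_k(r)$, we have $\|r_{R_{p+1}}\|\le\|r_W\|$. Decompose
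$$y-Ax^{(p)}=Az+u,$$
where ${\rm supp}(z)\subseteq U$ and $u$ is orthogonal to the columns indexed by $U$. Then $\|u\|$ is the distance from $y$ to the span of these columns, so $\|u\|\le\sigma$. By (\ref{OPT}), $\|r_U\|=\|r_S\|\le\|r_\Theta\|$. Hence
$$\|Az\|^2=r^Tz\le\|r_\Theta\|\,\|z\|\le\sqrt\kappa\,d_p\|Az\|.$$
Lemma \ref{basic}(ii) and (iii) now give $\|r_W\|\le\theta\sqrt\kappa\,d_p+\sqrt{1+\delta}\,\sigma$. By (\ref{pert}),
$$\|(r^+)_{R_{p+1}}\|\le\theta(1+\sqrt\kappa)d_p+\sqrt{1+\delta}\,\sigma,$$
which implies (\ref{s3}).\hfill$\Box$

\medskip
\textbf{\emph{Proof of Theorem \ref{main}.}} Fix an admissible $P$. If $h_P\le(1+1/\xi)\sigma$, then $\|e^{(P)}\|\le\tau\sigma$ by (\ref{he}), and we are done. Assume therefore that $h_P>(1+1/\xi)\sigma$. Then $r^{(p)}\ne0$ for all $p\le P$.

\emph{Step 1: Choice of the levels.} Put $\lambda_0=M_0$. For $p=0,\dots,P-1$, call iteration $p$ \emph{fast} if $\gamma M_p\le\rho\lambda_p$, and \emph{slow} otherwise. Set $\lambda_{p+1}=\rho\lambda_p$ if $p$ is fast and $\lambda_{p+1}=\lambda_p$ if $p$ is slow. Iteration $0$ is fast because $\gamma<\rho$.

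We verify (\ref{bcond}). Clearly $b_0=0$. If $p$ is slow, then $w_{p+1}=0$. If $p$ is fast, then $w_{p+1}=(\rho^{-2}-1)\lambda_p^{-2}$ and $\lambda_{p+1}\ge\gamma M_p$, so $b_{p+1}$ is at most the right-hand side of (\ref{s3}). With $Q=\sum_{p<P}d_p^2/\lambda_p^2$, the triangle inequality gives
$$\|b\|_w\le\frac{2\delta\sqrt{\rho^{-2}-1}}{\sqrt{1-\delta}}\sqrt Q+\frac{\sqrt{1+\delta}\,\sigma}{\lambda_P}.$$
Since $Q\le\|h\|_w^2$ by (\ref{abel}), condition (\ref{bcond}) holds. Lemma \ref{energy} yields
\begin{equation}\label{Q1}
Q+h_P^2/\lambda_P^2\le\Gamma^2k.
\end{equation}
Let $t=h_P^2/h_0^2\in(0,1]$. By (\ref{OPT}), we also have $Q\le(1-t)h_0^2/\lambda_P^2$. Adding $t$ times this inequality to $1-t$ times (\ref{Q1}), we obtain
\begin{equation}\label{Q2}
Q\le(1-t)\Gamma^2k.
\end{equation}

\emph{Step 2: The number of slow iterations.} Let $q+1,\dots,q+j$ be a maximal run of slow iterations in $\{0,\dots,P-1\}$. Then $q$ is fast and $\lambda_{q+1}=\dots=\lambda_{q+j}=\rho\lambda_q$. Consequently,
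$$\gamma M_q\le\rho\lambda_q,\qquad \gamma M_{q+i}>\rho^2\lambda_q\quad(1\le i\le j).$$
Summing (\ref{s2}) over $p=q,\dots,q+j-1$ and using $(1-\gamma)\rho\ge\rho-\gamma$, we find
\begin{align*}
\gamma\vartheta\sum_{p=q}^{q+j-1}d_p&\ge\gamma M_{q+j}+(1-\gamma)\sum_{i=1}^{j-1}\gamma M_{q+i}-\gamma^2M_q\\
&\ge\rho\lambda_q\big[\rho-\gamma+(j-1)(1-\gamma)\rho\big]\ \ge\ j\rho(\rho-\gamma)\lambda_q.
\end{align*}
Since $\lambda_p\le\lambda_q$ for $p\ge q$, the Cauchy--Schwarz inequality gives
$$\sum_{p=q}^{q+j-1}\frac{d_p^2}{\lambda_p^2}\ge j\left(\frac{\rho(\rho-\gamma)}{\gamma\vartheta}\right)^2.$$
The ranges of summation for different runs are disjoint. By (\ref{Q2}), the total number of slow iterations is at most
$$(1-t)\,\Gamma^2k\left(\frac{\gamma\vartheta}{\rho(\rho-\gamma)}\right)^2=(1-t)D.$$

\emph{Step 3: The error.} By Step 2, $\lambda_P\le\rho^{P-(1-t)D}M_0$. By Lemma \ref{basic}(ii) and (\ref{above}),
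$$M_0\le\sqrt{1+\delta}\,h_0\le(1+\xi)(1+\delta)\|x_S\|.$$
Inequality (\ref{Q1}) gives $h_P\le\Gamma\sqrt k\,\lambda_P$. Combining these estimates with (\ref{he}), we arrive at
\begin{equation}\label{refined}
\|e^{(P)}\|\le C\sqrt k\,\rho^{\,P-(1-h_P^2/h_0^2)D}\|x_S\|+\frac{\sigma}{\sqrt{1-\delta}},
\end{equation}
which implies (\ref{newbound}).\hfill$\Box$

\subsection{Finite convergence}

It remains to show that DOMP does not leave the admissible range too early. A second choice of levels in Lemma \ref{energy} does this. The resulting $O(k)$ bound is the analogue for DOMP of the results for OMP and weak OMP in \cite{Z11,F13,CDD}. It also covers $\gamma=1$.

\begin{Thm}\label{finite}
Let $\gamma\in(0,1]$ and $\delta_{ck}\le\delta<1$. Choose $\xi>0$ with $\Delta(1)<1$, put $N=(1+\delta)\Gamma(1)^2$, and suppose that
\begin{equation}\label{ccond}
c\ge2+N/\gamma^2.
\end{equation}
Then there is an admissible $p^*\le\lceil Nk\rceil$ such that
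$\|x^{(p)}-x_S\|\le\tau\|\nu'\|$ for every admissible $p\ge p^*$, with $\tau$ as in Theorem \ref{main}. If $\nu'=0$, then every $p$ is admissible and $x^{(p)}=x_S$ for $p\ge p^*$.
\end{Thm}

\emph{Proof.} Let $P$ be admissible with $h_P>(1+1/\xi)\sigma$, and take $\lambda_p=\min_{q\le p}M_q>0$. If $w_p\ne0$, then $\lambda_p=M_p$ and $b_p=0$. Thus $\|b\|_w=0$, and Lemma \ref{energy} applies with $\rho=1$. By (\ref{s1}) and the selection rule,
$$(1+\delta)d_p^2\ge\lambda_p^2\max\{1,\gamma^2|\Theta^{(p)}|\}\qquad(p<P).$$
Since $h_P>0$, summation and (\ref{abel}) give $\max\{P,\gamma^2|S^{(P)}|\}<Nk$. By (\ref{ccond}), $|S^{(P+1)}|\le|S^{(P)}|+k<(c-1)k$, so $P+1$ is admissible too.

By induction from $P=0$, the first $p^*$ with $h_{p^*}\le(1+1/\xi)\sigma$ exists, is admissible, and is at most $\lceil Nk\rceil$. The error bound follows from (\ref{he}) and the monotonicity of $h_p$. If $\sigma=0$, then $x^{(p^*)}=x_S$ and $r^{(p^*)}=0$, so the algorithm stops there.\hfill$\Box$

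\medskip
Under (\ref{ccond}), one may therefore stop DOMP at the last admissible iterate, without knowing the noise level. Its error is at most $\tau\|\nu'\|$, and for $\gamma<1$ all earlier iterates obey (\ref{newbound}). In Corollary \ref{numeric} with $\gamma=1/2$, the value $c=16$ satisfies (\ref{ccond}).

\begin{Rem}
The rate $\beta$ in (\ref{oldbound}) may be smaller than our $\rho$, but it takes effect only for $p>k$. In that range the geometric term of (\ref{oldbound}) can be deleted, by a support identification argument of the usual kind (cf.\ \cite{HV}). Let $\delta=\delta_{ck}$ and $\phi=1+\max\{1,\gamma\sqrt k\}$, so that (\ref{oldRIP}) implies $\phi\delta<1$. Let $p\ge k$ be admissible. If $h_k>\sigma$, then $S\not\subseteq S^{(k)}$, so $\Theta^{(q)}\cap S=\emptyset$ for some $q<k$. The two cases in Lemma \ref{step} show that $\|(r^{(q)})_S\|\le(\phi-1)\|(r^{(q)})_{\Theta^{(q)}}\|$. By Lemma \ref{basic},
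$$(1-\delta)\|e^{(q)}\|-\sqrt{1+\delta}\,\sigma\le\|(r^{(q)})_S\|\le(\phi-1)\big(\delta\|e^{(q)}\|+\sqrt{1+\delta}\,\sigma\big).$$
Hence $\|e^{(q)}\|\le\phi\sqrt{1+\delta}\,\sigma/(1-\phi\delta)$. Whether or not $h_k>\sigma$, monotonicity of $h_p$ and (\ref{he}) give $\|e^{(p)}\|\le\tau'\sigma$, with $\tau'$ depending only on $\delta$, $k$ and $\gamma$.
\end{Rem}

\section{Worst-case performance}\label{sect5}

In this section, fix $\gamma\in(0,1)$, $\bar\delta\in(0,1)$ and an integer
\begin{equation}\label{cfix}
c>2+\frac{(1+\bar\delta)^2}{\gamma^2\big(1-\sqrt{\bar\delta}\,\big)^2}.
\end{equation}
For $0<\delta\le\bar\delta$ and $0<\varepsilon<1$, let $T=T(k,\delta,\varepsilon)$ be the least $p$ such that
$$\|x^{(p)}-x\|\le\varepsilon\|x\|$$
for all matrices $A$ with at least $k$ columns and $\delta_{ck}\le\delta$, and all $k$-sparse $x$, where $y=Ax$. Clearly $T\ge1$.

The two lower bounds below use square matrices with unit columns whose RICs of all orders are at most $\delta$. They carry over to underdetermined systems. One may replace $A$ by ${\rm diag}(A,A')$, where $A'$ is any wide matrix with $\delta_{ck}\le\delta$, and pad $x$ with zeros. The gradient vanishes on the new coordinates, so the run of DOMP is unchanged.

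\subsection{Effect of the threshold}

\begin{Prop}\label{lowlog}
If $\varepsilon\le1/2$, then $T\ge\min\{k/2,\ \log(k/\varepsilon)/(3\log(2/\gamma))\}$.
\end{Prop}

\emph{Proof.} Suppose that $T\le k/2$. Let $A$ be the $k\times k$ identity, $z=\gamma/2$, and
$$x=(1,z,\dots,z^{T-1},z^T,\dots,z^T),$$
where the last value occurs $k-T$ times. Each of the first $T$ iterations selects one index. The squared error after them is $F=(k-T)z^{2T}$, and $\|x\|^2\le4/3+F$. From $F\le\varepsilon^2\|x\|^2$ we get $F\le16\varepsilon^2/9\le\varepsilon$. Hence $kz^{2T}\le2\varepsilon$, and
$\log(k/\varepsilon)\le\log2+2T\log(2/\gamma)\le3T\log(2/\gamma)$.\hfill$\Box$

\subsection{Effect of the isometry constant}

In the next instance, almost all entries of the initial gradient are nearly equal, yet DOMP selects only one small batch per iteration. Fitting a batch raises one further entry of the gradient, and that entry keeps the threshold high in the following iteration.

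\begin{Prop}\label{lowlin}
Let $\eta=\gamma\delta/(1-\gamma)$. Then
$$T+1\ge(1-\varepsilon^2)\,\frac{\eta^2k}{1+2\eta^2}.$$
\end{Prop}

\emph{Proof.} Put $\ell=\lceil\eta^{-2}\rceil$ and $J=\lfloor(k-1)/(\ell+1)\rfloor$. Then $J+1\ge k/(\ell+1)\ge\eta^2k/(1+2\eta^2)$. It suffices to prove that $T+1\ge(1-\varepsilon^2)(J+1)$, and we may assume that $T<J$.

In $\{1,\dots,k\}$, choose distinct indices $i_0,\dots,i_J$ and disjoint sets $B_1,\dots,B_J$ of size $\ell$ that avoid them. For $j\ge1$, call $B_j\cup\{i_j\}$ the $j$th block. Fix $z\in(0,1)$ and put $a=z(1-\gamma)/(\gamma\ell)$. Let $G$ be the symmetric $k\times k$ matrix with unit diagonal, with
$$G_{i,i_j}=G_{i_j,i}=-a\qquad(i\in B_j,\ 1\le j\le J),$$
and with all other entries zero. The spectral norm of $G-I$ is $a\sqrt\ell\le z\delta$. Hence $A=G^{1/2}$ has unit columns, and all its RICs are at most $\delta$. Define $v\in\mathbb R^k$ by
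$$v_{i_0}=z/\gamma,\qquad v_{i_j}=z^{j+1},\qquad v_i=z^j\quad(i\in B_j,\ 1\le j\le J),$$
with zeros elsewhere. Let $x=G^{-1}v$ and $y=Ax$, so that $r^{(p)}=v-Gx^{(p)}$. We claim that
\begin{equation}\label{path}
S^{(p)}=\{i_0,\dots,i_{p-1}\}\cup B_1\cup\dots\cup B_p\qquad(0\le p\le J).
\end{equation}

The claim holds for $p=0$. Assume it for some $p<J$. The vector $r^{(p)}$ vanishes on $S^{(p)}$ and on the unused coordinates, and it agrees with $v$ on the blocks $j>p$. Its one remaining entry is
$$r^{(p)}_{i_p}=z^{p+1}/\gamma.$$
For $p=0$ this is the definition of $v_{i_0}$. For $p\ge1$, the columns indexed by $B_p$ are orthonormal and orthogonal to the other selected columns. Thus $x^{(p)}_i=z^p$ on $B_p$, and $r^{(p)}_{i_p}=z^{p+1}+a\ell z^p=z^{p+1}/\gamma$. The threshold is therefore $z^{p+1}$. It is met exactly by the $\ell+1\le k$ indices in $\{i_p\}\cup B_{p+1}$, which proves (\ref{path}).

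The restriction of $x$ to the $j$th block is $z^ju$, where $u\in\mathbb R^{\ell+1}$ does not depend on $j$. Solving the equations $Gx=v$ on a block shows that the entry of $u$ corresponding to $i_j$ is
$$\frac{z+a\ell}{1-a^2\ell}\ge\frac z\gamma=x_{i_0}.$$
In particular, $x_{i_0}^2\le\|u\|^2$. By (\ref{path}), $x^{(T)}$ vanishes on the blocks $j>T$. Hence
$$\varepsilon^2\ge\frac{\|x^{(T)}-x\|^2}{\|x\|^2}\ge\frac{\sum_{j=T+1}^Jz^{2j}}{\sum_{j=0}^Jz^{2j}}.$$
Letting $z\to1$ gives $\varepsilon^2\ge1-(T+1)/(J+1)$.\hfill$\Box$

\subsection{Worst-case number of iterations}

We can now match the upper and lower bounds.

\begin{Thm}\label{sharp}
Let $\gamma$, $\bar\delta$ and $c$ satisfy (\ref{cfix}), and let $\eta=\gamma\delta/(1-\gamma)$.
\begin{itemize}
\item[(i)] There are $c_1,c_2>0$, depending only on $\gamma$ and $\bar\delta$, such that for all $k\ge1$, $0<\delta\le\bar\delta$ and $0<\varepsilon\le1/2$,
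$$c_1\le\frac{T(k,\delta,\varepsilon)}{\min\{k,\ \delta^2k+\log(k/\varepsilon)\}}\le c_2.$$
\item[(ii)] Fix $\delta\in(0,\bar\delta]$. Let $\varepsilon_k\in(0,1)$ tend to $\varepsilon\in[0,1)$, with $\log(1/\varepsilon_k)=o(k)$. Then every limit point of $T(k,\delta,\varepsilon_k)/(\eta^2k)$ as $k\to\infty$ lies between
$$\frac{1-\varepsilon^2}{1+2\eta^2}\qquad\text{and}\qquad\Big(1-\frac{\varepsilon^2}{\kappa}\Big)\frac{(1+\delta)\,\theta^2}{\delta^2(1-\sqrt\delta)^2}.$$
Both numbers are $1-\varepsilon^2+O(\sqrt\delta)$ as $\delta\to0$.
\end{itemize}
\end{Thm}

\emph{Proof.} By (\ref{cfix}), if $\xi$ is small enough and $\rho\in(\gamma,1)$ is close enough to one, then $\Delta(\rho)<1$ and (\ref{ccond}) hold for all $\delta\le\bar\delta$. For such parameters and $k$-sparse data with $y=Ax$, Theorem \ref{finite} shows that every $p$ is admissible and that $T\le\lceil Nk\rceil$.

Let $\varepsilon\in(0,1)$, and suppose that $\|e^{(P)}\|>\varepsilon\|x\|$ on some instance. Then $h_P^2/h_0^2>\varepsilon^2/\kappa$ by (\ref{he}). Since $h_P>0=\sigma$, inequality (\ref{refined}) applies and gives $\varepsilon<C\sqrt k\,\rho^{P-(1-\varepsilon^2/\kappa)D}$. It follows that
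\begin{equation}\label{Tupper}
T\le\min\left\{\lceil Nk\rceil,\ \left\lceil\Big(1-\frac{\varepsilon^2}\kappa\Big)D+\frac{\log(C\sqrt k/\varepsilon)}{\log(1/\rho)}\right\rceil\right\}.
\end{equation}

(i) Fix $\xi$ and $\rho$ in terms of $\gamma$ and $\bar\delta$. Then $N$, $C$ and $D/(1+\delta^2k)$ are bounded in terms of $\gamma$ and $\bar\delta$. As $\log(k/\varepsilon)\ge\log2$, the upper bound follows from (\ref{Tupper}). For the lower bound, Proposition \ref{lowlin} gives
$$2T\ge T+1\ge\frac34\cdot\frac{\gamma^2\delta^2k}{(1-\gamma)^2+2\gamma^2},$$
and we combine this with Proposition \ref{lowlog}.

(ii) The lower bound is Proposition \ref{lowlin}. Applying (\ref{Tupper}) with $\varepsilon_k$, we obtain
$$\limsup_{k\to\infty}\frac{T(k,\delta,\varepsilon_k)}k\le\Big(1-\frac{\varepsilon^2}\kappa\Big)\frac{\Gamma(\rho)^2\gamma^2\theta^2}{\rho^2(\rho-\gamma)^2}.$$
The left-hand side does not depend on $\xi$ or $\rho$. Letting $\xi\to0$ and $\rho\to1$, so that $\Gamma(\rho)^2\to(1+\delta)/(1-\sqrt\delta)^2$, proves the upper bound.\hfill$\Box$

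\section{Conclusions and future work}

We have established an error bound for DOMP that holds for every restricted isometry constant below one, with a noise coefficient independent of the sparsity level. Together with two explicit families of instances, it determines the order of the worst-case number of iterations and its leading constant for small $\delta$. In this limit, the worst-case squared relative error decreases linearly, from one to zero, over $\gamma^2\delta^2k/(1-\gamma)^2$ iterations.

Two questions remain. The exact leading constant for a fixed $\delta$ is not determined by Theorem \ref{sharp}(ii). Also, our argument needs nested supports, so it does not cover the enhanced algorithm EDOMP of \cite{ZL}, which prunes its iterates.

\end{document}
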